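# A computational threshold in reporting over-dispersion for stochastic compartmental models on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of inference for stochastic compartmental models in which $M$ regions of $n$ individuals interact along a bounded-degree network and incidence is reported with random probabilities of spread $\sigma$. Transition probabilities are Lipschitz, observed incidence is of order $n$, and all guarantees are for data drawn from the model. On a fixed time horizon we show that: 1) if $n\sigma^2$ exceeds a constant independent of $M$, a deterministic algorithm computes the likelihood to any relative accuracy in time polynomial in $M$; 2) if $n\sigma^2\le 1$, which includes binomial reporting, then for large odd $n$ no polynomial-time algorithm does so for all such models, unless noisy 3XOR is easy. When $n\sigma^2$ exceeds a polylogarithm of the problem size, a recursive rejection scheme samples the joint posterior to any total variation accuracy in nearly linear time, and estimates the likelihood in at most nearly quadratic time. These last two bounds extend to arbitrarily long horizons for smooth, linearly stable dynamics with all permitted flows of order $n$, on networks of polynomial growth.

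## 1 Introduction

Surveillance systems report case counts for many regions at once, and the natural transmission model for such data couples one stochastic compartmental model per region. Its likelihood is a sum over the joint history of all regions. Particle filters estimate this sum, but typically need a number of particles exponential in the number of data streams (Snyder et al., 2008).

Block and bagged filters avoid this cost by localizing, at the price of a bias which is controlled under mixing conditions (Rebeschini and van Handel, 2015; Ionides et al., 2023; Ning and Ionides, 2023). The theorem of Rebeschini and van Handel concerns local marginals and requires local transition densities bounded above and below by constants near one. Multinomial transitions in a large population are far from satisfying this.

Assumed density approximate likelihoods replace simulation with a deterministic recursion (Whiteley and Rimella, 2021; Whitehouse et al., 2023). Whitehouse (2025) extended them to over-dispersed observations, in which reporting probabilities are random. He proved that the resulting LawPAL filter recovers the latent proportions as $n\to\infty$, for one data stream and a fixed horizon. That work gives no bound on the likelihood error, and its experiments show somewhat over-confident posteriors. It closes with the prospect of scaling inference to large systems without losing fidelity.

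We determine when this is possible on bounded-degree networks, for Lipschitz dynamics, observed incidence of order $n$, and data drawn from the model. The deciding quantity is the over-dispersion itself. Demographic noise moves a count by about $\sqrt n$, and reporting noise of spread $\sigma$ moves it by about $n\sigma$. Write $n\sigma^2$ for the squared ratio of the two.

- If $n\sigma^2$ exceeds a polylogarithm of the problem size, the joint posterior can be sampled at polylogarithmic cost per region and time step, and the full likelihood can be estimated to small relative error (Theorem 1). This holds on fixed horizons, and on all horizons under the stability and growth conditions of Assumption 3. Interactions between regions need not be weak.
- On a fixed horizon it suffices that $n\sigma^2$ exceed a constant. The likelihood can then be approximated deterministically in time polynomial in the number of regions (Theorem 2).
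- If $n\sigma^2\le1$ and $n$ is large and odd, both sampling and likelihood approximation are hard for some models in the fixed-horizon class, under a standard average-case hypothesis (Theorem 3).

The last two results locate a computational threshold at $n\sigma^2\asymp1$, up to a constant factor. To our knowledge no such threshold was previously known.

Our sampler is a variant of the partially recursive acceptance rejection of Huber (2017), and is related to the local samplers of Anand and Jerrum (2022) and Liu et al. (2025). Their analyses use worst-case conditions, such as nearly constant factors or strong spatial mixing. Our factors can vanish, because reports cannot exceed incidence. The new ingredient is a running time analysis averaged over the data (Lemma 3). Viewing weak observations as sparse ones is the idea behind information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Theorem 2 combines the linear programming approach of Moitra (2019), see also Chen et al. (2024), with the two-copy exchange argument of van den Berg (1993), again replacing worst-case hypotheses by an average over the data.

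Section 2 defines the model and Section 3 derives the sampler. Section 4 proves the positive results, Section 5 proves the hardness result, and Section 6 discusses limitations.

## 2 Model

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$. For a vector or array, $\|\cdot\|$ is the largest absolute entry, and $\|\cdot\|_{\rm op}$ is the induced operator norm. In a graph, $B(\Gamma,r)$ is the set of vertices within distance $r$ of a vertex or set $\Gamma$.

An *operation* is one of the following:

- an arithmetic step, or a uniform, binomial or hypergeometric draw;
- an evaluation of a transition probability for one region;
- an evaluation of the function $g(y\mid z)$ in (1), or of its extreme values over an interval of $z$.

No operation involves more than one region and its neighbors. Real arithmetic is treated as exact.

### 2.2 Latent compartmental model on a network

The $M$ regions are the vertices of a graph $G$. Each contains $n$ individuals in $m$ compartments, with counts $\mathbf x_{v,t}$ at times $t=0,\dots,T$. Initially the $\mathbf x_{v,0}\sim\mathrm{Mult}(n,\boldsymbol\pi_v)$ are independent.

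For a collection $\eta=(\eta_u)$ of probability vectors, let $\mathbf K_{v,t}(\eta)$ be a row-stochastic $m\times m$ matrix depending only on $(\eta_u)_{u\in B(v,1)}$. Given the past, the rows of all the flow matrices $\mathbf Z_{v,t}$ are independent, with

$$\mathbf Z_{v,t}^{(i,\cdot)}\sim\mathrm{Mult}\big(x_{v,t-1}^{(i)},\mathbf K_{v,t}^{(i,\cdot)}(\mathbf x_{t-1}/n)\big).$$

The column sums of $\mathbf Z_{v,t}$ form $\mathbf x_{v,t}$. We denote this transition law by $P_{v,t}(\cdot\mid\mathbf x_{t-1})$.

The large population limit is given by $\Phi_t(\eta)_v=\mathbf K_{v,t}(\eta)^\top\eta_v$ and

$$\nu_0=\boldsymbol\pi,\qquad \nu_t=\Phi_t(\nu_{t-1}),\qquad N_{v,t}^{(i,j)}=\nu_{v,t-1}^{(i)}K_{v,t}^{(i,j)}(\nu_{t-1}).$$

### 2.3 Over-dispersed observation model

Fix a transition $(i_*,j_*)$ and put $z_{v,t}=Z_{v,t}^{(i_*,j_*)}$. At each site $(v,t)$ in a set $\mathcal O$ we observe $y_{v,t}\sim\mathrm{Bin}(z_{v,t},q_{v,t})$, where the $q_{v,t}$ are independent with law $f$ on $[0,1]$. For $M=1$ this is the model of Whitehouse (2025). Integrating out $q_{v,t}$ gives

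$$g(y\mid z)=\int \mathrm{Bin}(y\mid z,q)f(dq).\tag{1}$$

We write $y$ for the whole data set and $p(y)$ for its exact likelihood.

**Assumption 1.** $G$ has maximum degree at most $\Delta$. For all $v,t$, we have $\|\mathbf K_{v,t}(\eta)-\mathbf K_{v,t}(\eta')\|\le c\|\eta-\eta'\|$. For all $(v,t)\in\mathcal O$, we have $N_{v,t}^{(i_*,j_*)}\ge\kappa>0$.

**Assumption 2.** $f$ has a density, and $q\mapsto qf(q)$, extended by zero to $\mathbb R$, has total variation at most $3/\sigma$ for some $\sigma\in(0,1]$.

The truncated Gaussian $\mathcal N_{[0,1]}(\mu_q,\sigma_q^2)$ with $\mu_q\in[0,1]$ and $0<\sigma_q\le1$ satisfies Assumption 2 with $\sigma=\sigma_q$, since $qf(q)$ is unimodal and $f\le1.2/\sigma_q$. Over-dispersion enters our positive results only through the next lemma.

**Lemma 1.** Under Assumption 2, for an integer interval $I=[z_-,z_+]$ with $z_->0$,

$$\sum_y\Big\{\max_{z\in I}g(y\mid z)-\min_{z\in I}g(y\mid z)\Big\}\le\frac{3(z_+-z_-)}{\sigma z_-}.$$

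*Proof.* We have $\mathrm{Bin}(y\mid z+1,q)-\mathrm{Bin}(y\mid z,q)=\frac q{z+1}\partial_q\mathrm{Bin}(y\mid z+1,q)$. Integration by parts gives

$$g(y\mid z+1)-g(y\mid z)=-\frac1{z+1}\int\mathrm{Bin}(y\mid z+1,q)\,d\{qf(q)\}.$$

Hence $\sum_y|g(y\mid z+1)-g(y\mid z)|\le3/\{\sigma(z+1)\}$. Sum over $z_-\le z<z_+$. ∎

## 3 Posterior sampling and marginal likelihood

This section treats a general factorized likelihood. Section 4 brings the epidemic model into this form.

### 3.1 Factorized likelihoods

Let $U=(U_w)$ be finitely many independent random variables, called *seeds*. Each *factor* $\ell\in[F]$ has a datum $y_\ell$ in a finite alphabet, and a function $g_\ell(y_\ell\mid U)$ depending only on the seeds in a *scope* $S_\ell$. It also has envelopes

$$0\le a_\ell(y_\ell)\le g_\ell(y_\ell\mid U)\le b_\ell(y_\ell).$$

Throughout this section we suppose that each scope meets at most $D$ scopes, that $\sum a_\ell>0$, and that

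$$\sum_{y_\ell}\{b_\ell(y_\ell)-a_\ell(y_\ell)\}\le\lambda\sum_{y_\ell}a_\ell(y_\ell),\qquad\lambda D\le\tfrac12.\tag{2}$$

This allows $a_\ell(y_\ell)=0$ for some values of the datum.

Put $W(y)=\mathbb E\prod_\ell g_\ell(y_\ell\mid U)$. The *data law* is proportional to $W(y)$. The *posterior* is the law of $U$ reweighted by $\prod_\ell g_\ell$.

### 3.2 Recursive rejection algorithm

A *state* $s$ consists of a set $A$ of active factors and fixed values for some of the seeds. Let $\mu_{s,y}$ be the law of $U$ with those values fixed, multiplied by $\prod_{\ell\in A}g_\ell$. Let $W_y(s)$ be its mass, and let $\bar W(s)=\sum_{y_A}W_y(s)$. Initially all factors are active and no seed is fixed.

**Algorithm 1.**

REVEAL$(S,s)$, for a set $S$ of seeds:

1. While some active factor has a scope meeting $S$, take the first such $\ell$ and set $s\leftarrow$ REMOVE$(\ell,s)$.
2. Fix the unfixed seeds in $S$ by drawing them from their prior, and return the state.

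REMOVE$(\ell,s)$, with $s^-$ denoting $s$ after $\ell$ is deactivated, repeats the following *round* until it returns:

3. With probability $a_\ell/b_\ell$, return $s^-$.
4. Otherwise make a *trial*: set $s'\leftarrow$ REVEAL$(S_\ell,s^-)$ and evaluate $g_\ell$ at the seeds fixed in $s'$. With probability $(g_\ell-a_\ell)/(b_\ell-a_\ell)$ return $s'$. Otherwise discard $s'$.

**Lemma 2.** Each procedure has a nonnegative kernel $\omega_y(s,ds')$ with the following properties.

(a) For every $y$, $\mu_{s,y}=\int\omega_y(s,ds')\mu_{s',y}$.

(b) If $W_y(s)>0$, the procedure halts almost surely and its output has law $\omega_y(s,ds')W_y(s')/W_y(s)$.

(c) On outputs with active set $A'$, the kernel depends on $y$ only through $y_{A\setminus A'}$.

In particular, REVEAL run from the initial state draws the seeds in $S$ from their exact posterior.

*Proof.* We use induction on $|A|$, treating REMOVE before REVEAL. For REMOVE, let $\omega^-$ be the kernel of the call in line 4 and define

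$$\omega_y(s,ds')=a_\ell\,\delta_{s^-}(ds')+(g_\ell-a_\ell)\,\omega^-_y(s^-,ds').$$

Property (c) is inherited from $\omega^-$. Property (a) holds because $\mu_{s,y}=a_\ell\mu_{s^-,y}+(g_\ell-a_\ell)\mu_{s^-,y}$, and $g_\ell$ is constant under $\mu_{s',y}$ once $S_\ell$ is fixed. By the inductive hypothesis, one round returns a state in $ds'$ with probability

$$\frac{\omega_y(s,ds')W_y(s')}{b_\ell W_y(s^-)},\qquad\text{which has total mass}\quad\frac{W_y(s)}{b_\ell W_y(s^-)}.\tag{3}$$

Rounds are independent, so (b) follows.

For REVEAL, if no active scope meets $S$, take $\omega$ to be the law of the prior draw in line 2. This draw leaves $W_y$ unchanged, and (a)–(c) are immediate. Otherwise REVEAL is one call of REMOVE followed by REVEAL with fewer active factors. Composing the two kernels preserves (a)–(c). ∎

For a particular data set the number of rounds can be very large. By (3), however, its mean is inversely proportional to $W_y(s)$, and this factor cancels when we average over the data.

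**Lemma 3.** Let $\mathcal T_y(s)$ be the expected number of trials made by a call, including nested trials. Then

$$\sum_{y_A}W_y(s)\mathcal T_y(s)\le2\lambda k\,\bar W(s),$$

where $k=1$ for REMOVE, and $k$ is the number of active scopes meeting $S$ for REVEAL. Terms with $W_y(s)=0$ are omitted.

*Proof.* We use the same induction. For REMOVE, let $\mathcal T^-$ refer to the call in line 4. By (3) and Wald's identity,

$$W_y(s)\mathcal T_y(s)\le\{b_\ell(y_\ell)-a_\ell(y_\ell)\}\,W_y(s^-)\{1+\mathcal T^-_y(s^-)\}.$$

Only the first factor on the right involves $y_\ell$. Summing, and using the inductive hypothesis and (2), gives at most

$$\lambda\Big(\sum a_\ell\Big)(1+2\lambda D)\bar W(s^-)\le2\lambda\bar W(s),$$

because $\bar W(s)\ge(\sum a_\ell)\bar W(s^-)$.

For REVEAL there are no trials if $k=0$. Otherwise the first call of REMOVE, with kernel $\omega$, contributes at most $2\lambda\bar W(s)$. By Lemma 2(b,c), the remainder contributes

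$$\sum_{A'}\sum_{y_{A\setminus A'}}\int_{\{s'\text{ has active set }A'\}}\omega_y(s,ds')\sum_{y_{A'}}W_y(s')\mathcal T_y(s').$$

The innermost sum is at most $2\lambda(k-1)\bar W(s')$. By Lemma 2(a), the whole expression is then at most $2\lambda(k-1)\bar W(s)$. ∎

### 3.3 Marginal likelihood

Suppose that the first factors are *weights*, whose alphabets have one element, and that the rest are *observations*, for which $\sum_{y_\ell}g_\ell(y_\ell\mid U)=1$. Let $W_\ell=\mathbb E\prod_{\ell'\le\ell}g_{\ell'}$ and $p_\ell=W_\ell/W_{\ell-1}$.

By (3), a round of REMOVE for $\ell$, with active set $[\ell]$ and no seeds fixed, succeeds with probability $p_\ell/b_\ell$. Run $Q$ independent rounds and let $\hat p_\ell$ be $b_\ell$ times the fraction that succeed. A single binomial draw accounts for all rounds ending at line 3. Set $\hat W=\prod_\ell\hat p_\ell$, stopping with the value zero if some $b_\ell$ or $\hat p_\ell$ vanishes.

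**Lemma 4.** For every $y$, $\hat W$ is unbiased for $W(y)$. Let $\epsilon\in(0,1)$ and $Q=\lceil2\lambda F/\epsilon^3\rceil$, and let $y$ follow the data law. Then $\mathbb P(|\hat W/W(y)-1|>\epsilon)\le\epsilon$, and the expected number of trials is at most $2\lambda FQ$.

*Proof.* Given $y$, the $\hat p_\ell$ are independent and unbiased. So $\hat W$ is unbiased, with relative variance at most $e^{\Sigma/Q}-1$, where $\Sigma=\sum_\ell(b_\ell/p_\ell-1)$. By Chebyshev's inequality the conditional failure probability is at most $2\Sigma/(Q\epsilon^2)$; this is trivial if $\Sigma>Q$. We claim that

$$\mathbb E[b_\ell/p_\ell-1\mid y_{<\ell}]\le\lambda,\qquad\mathbb E[1-a_\ell/b_\ell\mid y_{<\ell}]\le\lambda.$$

For a weight, both follow from (2) and $a_\ell\le p_\ell\le b_\ell$. For an observation, $p_\ell$ is the conditional probability of $y_\ell$. The two expectations are then at most $\sum b_\ell-1$ and $\sum(b_\ell-a_\ell)$, and (2) applies because $\sum a_\ell\le1$.

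The first inequality gives $\mathbb E\Sigma\le\lambda F$, and hence the accuracy claim. The second bounds the probability that a round makes a trial. The law of $y_{<\ell}$ is proportional to $W_{\ell-1}$, so by Lemma 3 each round makes at most $\lambda(1+2\lambda D)\le2\lambda$ trials on average. ∎

## 4 Tractability under over-dispersion

For long horizons we need a stability condition. Let $\mathbf J_t$ be the derivative of $\Phi_t$ at $\nu_{t-1}$, acting on vectors whose block in each region sums to zero.

**Assumption 3.** For some $c\ge1$, $d\geq 0$, $\kappa>0$ and $\rho\in(0,1)$:

(a) $|B(v,r)|\le cr^d$ for all $v$ and $r\ge1$.

(b) Each $\Phi_t$ has a $c$-Lipschitz derivative, and $\|\mathbf J_t\cdots\mathbf J_{s+1}\|_{\rm op}\le c\rho^{t-s}$ for all $s<t$.

(c) There is a set $\mathcal E\subseteq[m]^2$ which contains the diagonal and is connected as an undirected graph. For all $v,t$, we have $K_{v,t}^{(i,j)}\equiv0$ off $\mathcal E$ and $N_{v,t}^{(i,j)}\ge\kappa$ on $\mathcal E$.

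**SIS example.** On a graph satisfying (a), take recovery probability $1-e^{-\gamma}$ and infection probability $1-\exp(-\beta\sum_uA_{vu}\eta_u^{(2)})$. Here $\mathbf A$ is any row-stochastic matrix with $A_{vu}=0$ for $u\notin B(v,1)$.

If $\beta>1-e^{-\gamma}>0$, there is an endemic prevalence $x\in(0,1)$ solving $(1-x)r=(1-e^{-\gamma})x$, where $r=1-e^{-\beta x}$. Start every region there. In prevalence coordinates, $\mathbf J_t=(e^{-\gamma}-r)\mathbf I+(1-x)\beta e^{-\beta x}\mathbf A$. Since $\beta xe^{-\beta x}<r$, its norm is strictly less than $|e^{-\gamma}-r|+1-e^{-\gamma}$, which is at most one when $\gamma\le\log2$. Assumption 3 then holds, however much transmission crosses regional boundaries.

We distinguish two settings, both under Assumptions 1 and 2.

- In the *fixed-horizon setting*, constants may depend on $m,\Delta,c,\kappa,T$.
- In the *stable setting*, Assumption 3 also holds and constants may depend on $m,\Delta,c,\kappa,d,\rho$, but not on $T$.

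Constants $C$ may change from line to line, and never depend on $n,M,\sigma$ or $\epsilon$. Unless stated otherwise, probabilities and expected costs are taken over $y\sim p$ and the randomness of the algorithm.

### 4.1 Sampling in nearly linear time

**Theorem 1.** In either setting there is a constant $C$ with the following property. Let $\epsilon\in(0,1/2)$ and $H=C\log^C(2nMT/\epsilon)$, and suppose that $n\sigma^2\ge H$.

(i) In $HMT$ expected operations one can draw a trajectory whose law given $y$ is, on average over $y$, within $\epsilon$ in total variation of $p(\mathbf x_0,\mathbf Z\mid y)$. Once $\nu$ is tabulated, a single $\mathbf Z_{v,t}$ can be drawn to this accuracy in $H$ expected operations.

(ii) In $H\{MT+(MT)^2/(\epsilon^3n\sigma^2)\}$ expected operations one can compute $\hat p(y)\ge0$ such that

$$\mathbb P\big(|\hat p(y)/p(y)-1|>\epsilon\big)\le\epsilon.\tag{4}$$

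Moreover $\sum_y|\mathbb E\hat p(y)-p(y)|\le\epsilon$, where this expectation is over the algorithm alone.

On every input, each algorithm halts within $1/\epsilon$ times its stated bound.

*Proof.* Put $L=\log(2nMT/\epsilon)$, and call a probability *negligible* if it is at most $e^{-10L}$. We prove the claims with errors $C\epsilon$, after which $\epsilon$ can be rescaled. Give each site $(v,t)$, $0\le t\le T$, a seed consisting of the uniform variables used for its draws. Steps 1–3 concern the stable setting.

**Step 1: cutting the dependence on the distant past.** Let $\bar\rho=(1+\rho)/2$ and choose $2\le R\le CL$ with $c\bar\rho^{R-1}n\le1$. Call $R,2R,\dots$ the *splice times*. Alongside $(\mathbf x,\mathbf Z)$ we run a reference copy $(\hat{\mathbf x},\hat{\mathbf Z})$ of the dynamics. Its state is reset to a rounding of $n\nu_t$ at $t=0,R,2R,\dots$.

At non-splice times we couple the two copies as follows. In each region and compartment, pair as many individuals as possible across the copies. Couple the destinations of each pair maximally, and let different pairs and unpaired individuals move independently. To implement this, draw $\hat{\mathbf Z}_{v,t}$ from one part of the seed, and draw $\mathbf Z_{v,t}$ conditionally on it from the other part. A bounded number of binomial and hypergeometric draws suffices.

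At a splice time we use an integer matrix $\mathbf E_{v,t}$ supported on $\mathcal E$, with zero column sums and with row sums $w=\mathbf x_{v,t-1}-\hat{\mathbf x}_{v,t-1}$. To construct it, take $(i,j)\in\mathcal E$ with $i\ne j$. The matrix with $1$ at $(i,j)$ and $-1$ at $(j,j)$ has zero column sums, and its row sums are $1$ at $i$ and $-1$ at $j$. Combining these matrices along a fixed spanning tree of $\mathcal E$ gives $\mathbf E_{v,t}$ with $\|\mathbf E_{v,t}\|\le C\|w\|$. We impose

$$\mathbf Z_{v,t}=\hat{\mathbf Z}_{v,t}+\mathbf E_{v,t}\tag{5}$$

in one of two ways.

- Under the *true law* $\mathbb P$, we draw $\mathbf Z_{v,t}$ from the model and let (5) define $\hat{\mathbf Z}_{v,t}$. Then $(\mathbf x,\mathbf Z)$ follows Section 2.2.
- Under the *spliced law*, we draw $\hat{\mathbf Z}_{v,t}$ from the reference dynamics and let (5) define $\mathbf Z_{v,t}$.

Under the spliced law, $\mathbf x_{v,t}$ at a splice time equals the column sums of $\hat{\mathbf Z}_{v,t}$. It is therefore always a valid state, and it does not depend on anything before the previous reset. Consequently every flow $\mathbf Z_{v,t}$ is a function of the seeds in $B(v,2R)\times[t-2R,t]$.

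**Step 2: concentration under the true law.** Let $\theta=(1-\rho)/(2c)$. If vectors with zero block sums satisfy $\|w_r-\mathbf J_rw_{r-1}\|\le\theta\|w_{r-1}\|+\beta$ for $s<r\le t$, then

$$\|w_t\|\le c\bar\rho^{\,t-s}\|w_s\|+C\beta.\tag{6}$$

Indeed, Assumption 3(b) bounds $\|w_t\|$ by

$$u_t=c\rho^{t-s}\|w_s\|+c\sum_{r=s+1}^t\rho^{t-r}(\theta\|w_{r-1}\|+\beta),$$

and this sequence satisfies $u_t\le\bar\rho u_{t-1}+c\beta$.

By Hoeffding's inequality, each drawn flow is within $C\sqrt{nL}$ of its conditional mean, except with negligible probability. When none of these exceptions occurs, $w_t=\mathbf x_t-n\nu_t$ satisfies

$$\|w_t-\mathbf J_tw_{t-1}\|\le c\|w_{t-1}\|^2/n+C\sqrt{nL}.$$

Hoeffding's inequality also bounds $w_0$. Since $n\ge H$, induction using (6) gives $\|\mathbf x_t-n\nu_t\|\le C\sqrt{nL}$ for all $t$. The same holds for $\hat{\mathbf x}_t$.

Now take $w_t=\mathbf x_t-\hat{\mathbf x}_t$ between splice times. Given the past, each entry of $\mathbf Z_{v,t}-\hat{\mathbf Z}_{v,t}$ is a sum of independent terms in $[-1,1]$. Each pair disagrees with probability at most $C\|w_{t-1}\|/n$, and at most $m\|w_{t-1}\|$ individuals are unpaired. The variance is thus at most $C\|w_{t-1}\|$. By Bernstein's inequality, outside negligible events,

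$$\|w_t-\mathbf J_tw_{t-1}\|\le C\sqrt{L/n}\,\|w_{t-1}\|+C\sqrt{L\|w_{t-1}\|}+CL\le\theta\|w_{t-1}\|+CL.$$

By (6) and the choice of $R$, there is a constant $C_1$ such that every splice site $(v,t)$ satisfies

$$\|\mathbf x_{u,t-1}-n\nu_{u,t-1}\|\le C_1\sqrt{nL},\qquad\|\mathbf x_{u,t-1}-\hat{\mathbf x}_{u,t-1}\|\le C_1L\qquad\text{for all }u\in B(v,1).\tag{7}$$

For a large enough constant $C_2$, every site also satisfies

$$\|\mathbf Z_{v,t}-n\mathbf N_{v,t}\|\le C_2\sqrt{nL}.\tag{8}$$

We take $C_2$ so large that, under the spliced law too, (8) fails with negligible conditional probability at a splice site satisfying (7). Let $\mathcal G$ be the event that (7) holds at all splice sites and (8) holds at all sites. A union bound gives $\mathbb P(\mathcal G)\ge1-\epsilon^2$.

**Step 3: correcting the splices.** At a splice site satisfying (7) and (8), define

$$h_{v,t}=P_{v,t}(\mathbf Z_{v,t}\mid\mathbf x_{t-1})\big/P_{v,t}(\hat{\mathbf Z}_{v,t}\mid\hat{\mathbf x}_{t-1}).$$

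At other splice sites put $h_{v,t}=1$. To bound $h$, drop the site indices and write $K,\hat K$ for the two transition matrices. On $\mathcal E$, all flows are at least $\kappa n/2$ and all transition probabilities are at least $\kappa/2$. Expanding the factorials in the multinomial probabilities gives

$$\log h=\sum_{\mathcal E}E^{(i,j)}\log\frac{\hat x^{(i)}K^{(i,j)}}{\hat Z^{(i,j)}}+\sum_{\mathcal E}\hat Z^{(i,j)}\log\frac{K^{(i,j)}}{\hat K^{(i,j)}}+O(L^2/n).$$

The first sum is $O(L\sqrt{L/n})$. In the second, $K-\hat K$ is $O(L/n)$ and has zero row sums, while $\hat Z^{(i,j)}/\hat K^{(i,j)}=\hat x^{(i)}+O(\sqrt{nL})$. Expanding the logarithm gives the same bound. Hence, always,

$$|h_{v,t}-1|\le CL^{3/2}/\sqrt n.\tag{9}$$

**Step 4: the factorized model.** For $(v,t)\in\mathcal O$, let $I_{v,t}$ be the set of integers in $[0,n]$ within $C_2\sqrt{nL}$ of $nN_{v,t}^{(i_*,j_*)}$. Let $\bar z_{v,t}$ be the point of $I_{v,t}$ nearest to $z_{v,t}$. In Section 3, take the $h_{v,t}$ as weights and the $g(y_{v,t}\mid\bar z_{v,t})$ as observations. Multiplying the spliced law by these factors defines a measure $\tilde{\mathbb P}$ on trajectories and data, with $y$-marginal $W(y)$.

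By construction, $\tilde{\mathbb P}$ and $\mathbb P$ agree on $\mathcal G$. Given the past, the weights at one time are independent under the spliced law. Each has mean at most $1+e^{-10L}$, by the choice of $C_2$. So $\tilde{\mathbb P}$ has mass at most $1+\epsilon^2$, and

$$\|\tilde{\mathbb P}-\mathbb P\|_1\le3\epsilon^2.\tag{10}$$

In the fixed-horizon setting we use the original dynamics, with no reference copy and no weights. Then $\mathbf Z_{v,t}$ depends only on the seeds in $B(v,T)\times[0,T]$. Hoeffding's inequality and $T$ applications of the Lipschitz bound give (8) at all sites with probability at least $1-\epsilon^2$. So (10) holds again.

For observations, use as envelopes the extreme values of $g$ over $I_{v,t}$. For weights, use (9). By Lemma 1, the first inequality of (2) holds with

$$\lambda=CL^{3/2}/\sqrt{n\sigma^2}.$$

Scope sizes and overlaps are at most $D=CL^{d+1}$ in the stable setting, and at most $D=C$ in the fixed-horizon setting. Thus $\lambda D\le1/2$ when $n\sigma^2\ge H$.

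**Step 5: conclusion.** There are $F\le2MT$ factors. Excluding its nested trials, a trial costs a number of operations polynomial in $D$. Lemmas 2–4 therefore give the claimed costs under the normalized version of $\tilde{\mathbb P}$. We reveal all seeds for a full trajectory, and one scope for a single flow.

Abort a run when it exceeds $1/\epsilon$ times its expected cost bound, returning an arbitrary trajectory or $\hat p=0$. Under the normalized $\tilde{\mathbb P}$, this has probability at most $\epsilon$. By (10) and the cap on running time, the expected cost under $\mathbb P$ obeys the same bound up to a constant factor.

Again by (10), the two posteriors are within $C\epsilon^2$ on average, and $|W(y)/p(y)-1|\le\epsilon$ with probability at least $1-3\epsilon$. This proves (i) and (4). Finally, $\mathbb E\hat p(y)\le W(y)$ for every $y$, while the accuracy in Lemma 4 gives $\sum_y\mathbb E\hat p(y)\ge1-C\epsilon$. Together with (10), this proves the rest of (ii). ∎

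Restricting $\mathcal O$ to times up to $t$ turns (i) into a filter whose cost per region is polylogarithmic in $M$ and $t$.

Part (ii) covers unknown parameters. Suppose a parametric family satisfies the hypotheses with common constants, and the data are drawn from the prior predictive distribution. A pseudo-marginal chain using $\hat p$ targets the prior multiplied by $\mathbb E\hat p(y)$ (Andrieu and Roberts, 2009). Integrating the last bound in (ii) over the prior shows that this target is within $2\epsilon$ of the exact posterior on average. The cap on running time applies at every proposed parameter value.

### 4.2 A deterministic algorithm above a constant threshold

On a fixed horizon, both the randomness and the logarithms in the threshold can be removed.

**Theorem 2.** In the fixed-horizon setting there is a constant $C$ such that, if $n\sigma^2\ge C$, then for every $M$ and $\epsilon\in(0,1/2)$ a deterministic algorithm achieves (4). It uses

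$$(nM/\epsilon)^{C\log n/\log(n\sigma^2)}$$

operations and solves at most $MT$ linear programs of size $(nM/\epsilon)^C$. In particular, its cost is polynomial in $M/\epsilon$ for fixed $n$ and $\sigma$.

*Proof.* **Step 1: sparse marks.** Put $\tau=1/\lceil(n\sigma^2)^{1/3}\rceil$. Generate each multinomial by successive binomials, and each binomial by inverting its distribution function at a uniform variable. Call a region *central* if all its uniform variables lie in $[\tau,1-\tau]$.

By Hoeffding's inequality, each binomial in a central region is within $\sqrt{n\log(1/\tau)}$ of its conditional mean. If all regions in $B(v,T)$ are central, the Lipschitz bound then gives

$$|z_{v,t}-nN_{v,t}^{(i_*,j_*)}|\le C\sqrt{n\log(1/\tau)}.$$

For $(v,t)\in\mathcal O$ and $n\sigma^2$ large, Lemma 1 yields a probability vector $\bar g_{v,t}$ with $g(\cdot\mid z)\ge(1-\tau)\bar g_{v,t}$ throughout this range.

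Attach to each observation an independent coin with heads probability $\tau$. If $B(v,T)$ contains a non-central region, draw $y_{v,t}$ from $g(\cdot\mid z_{v,t})$. Otherwise draw it from $\bar g_{v,t}$ on tails, and from $\{g(\cdot\mid z_{v,t})-(1-\tau)\bar g_{v,t}\}/\tau$ on heads. This leaves the model unchanged.

*Mark* a region if it is non-central or one of its coins shows heads, and let $\Xi$ be the marked set. Regions are marked independently, each with probability at most $C\tau$. Given $\Xi$, an observation with no mark within distance $T$ is an independent draw from $\bar g_{v,t}$.

**Step 2: local equations for the posterior.** Order the observations and fix one of them, $\ell$, in region $v$. We will approximate $p_\ell=p(y_\ell\mid y_{<\ell})$. Let $\mu$ be the law of $\Xi$ given $y_{<\ell}$.

Join two regions if they are within distance $4T$, obtaining a graph whose degrees are bounded by a constant $D\geq 2$. A *cluster* is a connected set in this graph which contains $v$. There are at most $D^{2k}$ clusters of size $k$. Write $\bar\Gamma$ for a cluster $\Gamma$ together with its neighbors.

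Condition on a value of $\Xi$ for which $\Xi\cap\bar\Gamma=\xi\subseteq\Gamma$. The seeds and coins of different regions remain independent. Observations in $B(\Gamma,T)$ depend only on those in $B(\Gamma,2T)$, so their law depends only on $\xi$. Every other observation is either an independent draw from its $\bar g$, or lies within distance $T$ of a mark outside $\bar\Gamma$. In the latter case it depends only on regions outside $B(\Gamma,2T)$. These other observations are thus independent of the first group, and their law does not depend on $\xi$. Consequently

$$\mu(\Xi\cap\bar\Gamma=\xi)=\alpha_\Gamma w_\Gamma(\xi)\qquad\text{for all }\xi\subseteq\Gamma,\tag{11}$$

for some number $\alpha_\Gamma\geq0$. Here $w_\Gamma(\xi)$ is the prior probability that $\Xi\cap\bar\Gamma=\xi$ and the earlier observations in $B(\Gamma,T)$ take their recorded values.

Let $\gamma(\Xi)$ be the component of $v$ in $\Xi\cup\{v\}$. The same factorization shows that $\psi(\Xi)=\mathbb P(y_\ell\mid\Xi,y_{<\ell})$ depends on $\Xi$ only through $\Xi\cap\gamma(\Xi)$. It is a ratio of two local probabilities of the type just defined, and we set it to zero if the denominator vanishes. We have $p_\ell=\mathbb E_\mu\psi$. For clusters of size at most $k$, both $w_\Gamma$ and $\psi$ can be computed in $n^{Ck}$ operations by enumerating the flows involved.

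**Step 3: the linear program.** Fix $k\ge2$. A *local law* $\mu'$ assigns a distribution for $\Xi\cap A$ to each cluster $A$ of size at most $2k(D+1)$, consistently under restriction. It need not come from a global distribution.

Require $\mu'$ to satisfy (11) for all $|\Gamma|<k$, with free variables $\alpha'_\Gamma$ in place of $\alpha_\Gamma$. Subject to this, minimize

$$\operatorname{err}(\mu')=\sum_{\text{clusters }A:\,|A|=k}\mu'\big(|\Xi\cap A|\ge(k-1)/2\big).$$

This is a linear program of size $C^k$. Since $\mu$ is feasible, a minimizer satisfies $\operatorname{err}(\mu')\le\operatorname{err}(\mu)$. Output

$$\hat p_\ell=\sum_{|\Gamma|<k}\mathbb E_{\mu'}\big[\psi(\Xi);\,\gamma(\Xi)=\Gamma\big].$$

Each term is determined by the distribution on $\bar\Gamma$. We claim that

$$|\hat p_\ell-p_\ell|\le\operatorname{err}(\mu)+\operatorname{err}(\mu').\tag{12}$$

Draw $\Xi\sim\mu$, and generate a second set $\Xi'$ on demand, drawing each membership from $\mu'$ conditionally on the answers so far. Starting at $v$, explore the component of $v$ in $\Xi\cup\Xi'\cup\{v\}$ one neighbor at a time. Stop when it is complete or has $k$ elements. The examined set is always a cluster of size at most $k(D+1)$. So this procedure is well defined, and given $\Xi$ each sequence of answers has its $\mu'$-probability.

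If the exploration stops at a set $A$ of size $k$, then $\Xi$ or $\Xi'$ contains at least $(k-1)/2$ elements of $A$. For fixed $\Xi$ and $A$, the corresponding answer sequences are disjoint events on $\bar A$. This outcome therefore has probability at most the right side of (12).

Otherwise the exploration completes with a cluster $\Gamma$ and traces $\xi,\xi'$ satisfying $\xi\cup\xi'\cup\{v\}=\Gamma$. Each such triple has probability $\alpha_\Gamma\alpha'_\Gamma w_\Gamma(\xi)w_\Gamma(\xi')$, which is symmetric in $\xi$ and $\xi'$. Hence $\psi(\Xi)$ and $\psi(\Xi')$ have the same expectation on the event of completion.

In either case, continue by exploring $\gamma(\Xi')$ up to size $k$, which needs at most $k(D+1)$ further queries. Summing over the first exploration, using consistency, shows that $\psi(\Xi')\mathbb I[|\gamma(\Xi')|<k]$ has mean $\hat p_\ell$. Since $0\le\psi\le1$, (12) follows.

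**Step 4: averaging over the data.** The average of $\mu$ over $y_{<\ell}$ is the prior law of $\Xi$. For small $\tau$, therefore,

$$\mathbb E\operatorname{err}(\mu)\le D^{2k}2^k(C\tau)^{(k-1)/2}\le\tau^{k/8}.$$

Also $\mathbb E[1/p_\ell\mid y_{<\ell}]\le n+1$. By (12),

$$\mathbb E\sum_\ell|\hat p_\ell/p_\ell-1|\le2MT(n+1)\tau^{k/8}.$$

This is at most $\epsilon^2/2$ for some $k\le C\log(nM/\epsilon)/\log(n\sigma^2)$. With probability at least $1-\epsilon$ the sum is then at most $\epsilon/2$, so $\hat p=\prod_\ell\hat p_\ell$ satisfies (4). The bound on $k$ gives the stated costs. ∎

The argument tolerates rounding the model's probabilities to $O(\log(nM/\epsilon))$ digits, which changes $p$ by at most $\epsilon^2$ in total variation. The linear programs can therefore be taken rational, and solved in time polynomial in their description.

## 5 Hardness near equi-dispersion

We now show that a large population cannot substitute for over-dispersion. We use the hardness of sparse noisy parity (Alekhnovich, 2003; Applebaum et al., 2010) in the following form. For signs $s\in\{\pm1\}^k$ and a triple $e\subseteq[k]$, write $s_e=\prod_{u\in e}s_u$.

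**Hypothesis (noisy 3XOR).** Fix any integer $\alpha\geq1$, and draw $F=\alpha k$ independent uniform triples $e_\ell$. No randomized polynomial-time algorithm, given the triples and labels $\beta_\ell$, distinguishes the following two cases with advantage bounded away from zero as $k\to\infty$.

- *Planted:* $\beta_\ell=s_{e_\ell}\zeta_\ell$, where $s$ is uniform and the signs $\zeta_\ell$ are independent with $\mathbb P(\zeta_\ell=-1)=1/4$.
- *Null:* the $\beta_\ell$ are independent uniform signs.

Known polynomial-time algorithms need roughly $k^{3/2}$ triples.

**Theorem 3.** Assume the hypothesis. There are absolute constants $\Delta,n_0,\epsilon_0>0$ with the following property. Let $n\ge n_0$ be odd, and let $f=\mathcal N_{[0,1]}(1/2,\sigma_q^2)$ with $0\le n\sigma_q^2\le1$, where $\sigma_q=0$ means $q\equiv1/2$. Consider the models with $T=1$ and $m=2$ which satisfy Assumption 1 with $c=1$ and $\kappa=1/2$. No algorithm with expected time polynomial in $M$ achieves, for all these models, either the trajectory accuracy of Theorem 1(i) or (4) with $\epsilon=\epsilon_0$.

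*Proof.* **Step 1: the model.** Given the triples, create one *source* region for each of the $k$ variables, and two private source regions for each $\ell$. Sources are unobserved, with $\boldsymbol\pi=(1/2,1/2)$ and identity transition matrix. Write $\eta_u^{(1)}-1/2=s_ur_u$ in terms of its sign and magnitude. Since $n$ is odd, the initial signs are uniform and independent of the magnitudes.

Let $\zeta_\ell=-1$ exactly when both private signs are negative, and put $\beta_\ell=s_{e_\ell}\zeta_\ell$. Add an observed region for each $\ell$, adjacent to its five sources, with $\boldsymbol\pi=(1,0)$. Its second compartment is absorbing, and its observed transition has probability

$$K^{(1,2)}=\tfrac12+\tfrac12\beta_\ell\min_ur_u=:\tfrac12+\beta_\ell\theta_\ell/\sqrt n,$$

where the minimum is over those sources. This function takes values in $[1/4,3/4]$. It is $1/2$-Lipschitz, since the minimum vanishes wherever a sign changes. The limiting incidence is $1/2$.

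To bound the degrees, *drop* an index $\ell<F$ if one of its variables occurs in more than $\Delta-2$ other triples among the first $F-1$. A dropped region is made isolated and unobserved. By Markov's inequality each index is dropped with probability at most $9\alpha/(\Delta-2)$. Assumption 1 now holds, with $M=k+3F$.

Given a 3XOR instance, draw the magnitudes and reporting probabilities independently of it. For every $\ell$, dropped or not, draw

$$y_\ell\sim\mathrm{Bin}\big(n,q_\ell(1/2+\beta_\ell\theta_\ell/\sqrt n)\big).$$

In the planted case, the retained $y_\ell$ have exactly the law of the model's data. Let $\mathcal D$ consist of all the triples and the retained $y_\ell$ with $\ell<F$.

**Step 2: a test based on the last observation.** Let $I=\{y:|y-n/4|\le\sqrt n\}$ and $\chi(y)=\operatorname{sign}(y-n/4)\mathbb I[y\in I]$. Given $\beta_\ell\theta_\ell$, the variable $(y_\ell-n/4)/\sqrt n$ is asymptotically normal, with mean $\beta_\ell\theta_\ell/2$ and variance $3/16+n\sigma_q^2/4$. This holds uniformly for bounded $\theta_\ell$ and $n\sigma_q^2\le1$.

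Under this normal law, the mean of $\chi$ is odd in $\beta_\ell\theta_\ell$ and has the same sign. Moreover $\theta_\ell$ has a limit law on $(0,\infty)$, and $\mathbb E\zeta_\ell=1/2$. Hence there is an absolute $\delta>0$ such that, for large $n$,

$$\mathbb E_{\rm planted}[\chi(y_\ell)s_{e_\ell}]\ge\delta.$$

In the null case, $\beta_F$ is independent of $\mathcal D$ and the magnitudes. So $\mathbb E_{\rm null}[h\chi(y_F)]\to0$ as $n\to\infty$, uniformly in $k$ and over randomized functions $h(\mathcal D)\in[-1,1]$.

Consider the test which accepts with probability $\{1+h\chi(y_F)\}/2$. To contradict the hypothesis for $n\ge n_0$, it suffices to compute an $h$ for which $\mathbb E_{\rm planted}[h\chi(y_F)]$ exceeds a positive absolute constant. All remaining expectations refer to the planted case.

**Step 3: sampling is hard.** Let $s'$ be an exact posterior draw of the variable signs given $\mathcal D$. Its conditional law does not depend on $e_F$, and $(s',\mathcal D)$ has the same law as $(s,\mathcal D)$. Therefore

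$$\mathbb E\frac1{F-1}\sum_{\ell<F}\chi(y_\ell)s'_{e_\ell}\ge\delta-\frac{18\alpha}{\Delta-2}.$$

Given the states of the variable regions, the pairs $(e_\ell,y_\ell)$ are independent and identically distributed. Hoeffding's maximal inequality over the $2^k$ possible values of $s'$ gives

$$\mathbb E[\chi(y_F)s'_{e_F}]\ge\delta-\frac{18\alpha}{\Delta-2}-\sqrt{\frac{2k\log2}{F-1}}\ge\frac\delta2,\tag{13}$$

on choosing first $\alpha$ and then $\Delta$ large.

Stop any supposed algorithm at $1/\epsilon$ times its expected time bound. This adds at most $\epsilon$ to its error probability and makes it polynomial-time on all inputs. An approximate sampler then supplies $h=s'_{e_F}$ with correlation at least $\delta/2-C\epsilon$, which suffices for small $\epsilon$.

**Step 4: the likelihood is hard.** Let

$$h_*=\mathbb E[\chi(y_F)\mid\mathcal D]=\sum_{y\in I}\chi(y)p(y\mid\mathcal D).$$

Given $\mathcal D$, the variables $s'$ and $y_F$ are independent. So (13) and the Cauchy–Schwarz inequality give $\mathbb E[h_*\chi(y_F)]=\mathbb Eh_*^2\ge\delta^2/4$. We also have

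$$C^{-1}\le\sqrt n\,p(y\mid\mathcal D)\le C\qquad\text{for }y\in I.\tag{14}$$

For the upper bound, the binomial success probability lies in $[1/16,3/4]$ except with probability at most $16/n$. For the lower bound, $q_F$ and the private sources of $F$ are independent of $\mathcal D$. With probability bounded below they give $\theta_F\le1$ and $|q_F-1/2|\le2/\sqrt n$, and the local limit theorem for binomials then applies.

For each $y\in I$, estimate $p(y\mid\mathcal D)$ by the ratio of the estimated likelihoods with $y_F=y$ and with $y_F$ unobserved. Truncate the ratio to $[0,C/\sqrt n]$. When both estimates are accurate, its relative error is at most $C\epsilon$.

The denominator fails with probability at most $2\epsilon$. By the lower bound in (14), the failure probabilities of the numerators sum to at most $C\epsilon\sqrt n$. Each affected term has error at most $C/\sqrt n$. The resulting estimate $h$ of $h_*$, truncated to $[-1,1]$, thus satisfies $\mathbb E|h-h_*|\le C\epsilon$. Its correlation with $\chi(y_F)$ is at least $\delta^2/4-C\epsilon$, which suffices for small $\epsilon$. ∎

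## 6 Discussion and limitations

Over-dispersion is usually introduced to improve model fit and regarded as a computational burden, since it adds a latent variable to each observation. In a large network it has the opposite effect. It hides the demographic fluctuations through which observations would otherwise constrain one another. On a fixed horizon, for Lipschitz dynamics on bounded-degree networks, Theorems 2 and 3 show that the order $n\sigma^2\asymp1$ separates tractable from conditionally intractable inference.

The positive results require observed incidence of order $n$ and bounded degree. They exclude local extinctions, outbreaks seeded by a few cases, and dense gravity coupling. Their accuracy guarantees concern data from the model, or from the prior predictive distribution, and we make no claim about the mixing time of a chain over parameters. The constants are not optimized and can grow rapidly with $T$ in the fixed-horizon setting. We have not tested the algorithms numerically, and the exponent in Theorem 2 is too large for practical use.

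Theorem 3 rests on an unproved complexity hypothesis. Its construction uses a non-smooth transition function on a random network, so it does not show that equi-dispersed inference is hard for mass-action models or under Assumption 3. We leave open those cases, and the extension of Theorem 1 to dense coupling and small counts.

## References

Abbe, E. and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proceedings of FOCS*.

Anand, K. and M. Jerrum (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing* 51.

Andrieu, C. and G. O. Roberts (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics* 37.

Applebaum, B., B. Barak, and A. Wigderson (2010). Public-key cryptography from different assumptions. *Proceedings of STOC*.

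Chen, X., W. Feng, H. Guo, X. Zhang, and Z. Zou (2024). Deterministic counting from coupling independence. arXiv:2410.23225.

Huber, M. (2017). Partially recursive acceptance rejection. arXiv:1701.00821.

Ionides, E. L., K. Asfaw, J. Park, and A. A. King (2023). Bagged filters for partially observed interacting systems. *Journal of the American Statistical Association* 118.

Liu, H., C. Wang, and Y. Yin (2025). Local Gibbs sampling beyond local uniformity. arXiv:2502.10795.

Moitra, A. (2019). Approximate counting, the Lovász local lemma, and inference in graphical models. *Journal of the ACM* 66.

Ning, N. and E. L. Ionides (2023). Iterated block particle filter for high-dimensional parameter learning: beating the curse of dimensionality. *Journal of Machine Learning Research* 24.

Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2.

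Rebeschini, P. and R. van Handel (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability* 25.

Snyder, C., T. Bengtsson, P. Bickel, and J. Anderson (2008). Obstacles to high-dimensional particle filtering. *Monthly Weather Review* 136.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics* 152.

Whitehouse, M. (2025). Accelerated inference for stochastic compartmental models with over-dispersed partial observations. arXiv:2505.06935.

Whitehouse, M., N. Whiteley, and L. Rimella (2023). Consistent and fast inference in compartmental models of epidemics using Poisson Approximate Likelihoods. *Journal of the Royal Statistical Society, Series B* 85.

Whiteley, N. and L. Rimella (2021). Inference in stochastic epidemic models via multinomial approximations. *Proceedings of AISTATS*.
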